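\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{mydef}[theorem]{Definition}

\begin{document}

\title{On the optimality of {\it a priori} sampling:\\ zero forcing sets and continuous sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors placed on a zero forcing set of a graph $G$ determine every solution of $\A\vx=\vzero$, whichever matrix $\A$ with graph $G$ is revealed afterwards. Kenter and Lin bounded the error of this recovery by their error polynomial vector. We ask whether sensors that combine many entries of $\vx$, linearly or not, can do better than sensors that read one vertex each.

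We consider arbitrary continuous sensors over $\mathbb{R}$ or $\mathbb{C}$, all chosen in advance. Exact recovery needs $Z(G)$ of them. With error, suppose that $\A$ need not be symmetric and that no entry is more than $\kappa\ge2$ times an edge entry of its row, in modulus. Then any $m$ sensors with finite worst-case error are matched, at all vertices simultaneously, by a zero forcing set of size $m$, and the optimal error is exactly a value of an error polynomial. The exponent of $\kappa$ in this error is the least propagation time of an $m$-set, also for symmetric matrices. If nonzero diagonal entries are also forbidden to be small, vertex sensors remain optimal when the zero pattern of the diagonal is known, but they can be beaten when it is not. We also treat random error for linear sensors, and sensors over finite fields.
\end{abstract}

\section{Introduction}

Let $G$ be a graph on $V=\{1,\ldots,n\}$ with maximum degree $\Delta\ge1$. In zero forcing, the vertices of a set $S$ start out colored, and a colored vertex $i$ with a single uncolored neighbor $k$ may {\it force} $k$ to become colored, written $i\to k$. If all of $V$ can be colored, then $S$ is a {\it zero forcing set}. The least size of such a set is $Z(G)$. The {\it propagation time} $pt(G,S)$ is the number of rounds needed when every possible force is made in each round \cite{proptime}. For $Z(G)\le m\le n$, let $pt(G,m)$ be the least propagation time of a zero forcing set of size $m$.

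For a field $F$, let $\mathcal{S}_F(G)$ consist of the $n\times n$ matrices over $F$ whose off-diagonal entries are nonzero exactly on the edges of $G$. As in the definition in \cite{KL}, symmetry is not required. Unless we say otherwise, $F$ is $\mathbb{R}$ or $\mathbb{C}$. Every matrix in $\mathcal{S}_F(G)$ has nullity at most $Z(G)$ \cite{aim}.

Kenter and Lin \cite{KL} read zero forcing as a sampling problem. They proved that $S$ is a zero forcing set if and only if, for every $\A\in\mathcal{S}_F(G)$, the entries $\vx_S$ determine a solution $\vx$ of $\A\vx=\vzero$. They also proved that an error in $\vx_S$ grows at most exponentially in $pt(G,S)$. Both statements take for granted that a sensor reads one entry of $\vx$. But a sensor could as well report a weighted average of all the entries, or their median. We call any continuous map $f:F^n\to F^m$, with $1\le m\le n$, a {\it system of $m$ sensors}. The maps $\vx\mapsto\vx_S$ are the systems of {\it vertex sensors}.

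\begin{problem}[{\it A priori} sampling with arbitrary sensors]\label{prob1}
Given $G$, how few sensors can a system $f$ have if, for every $\A\in\mathcal{S}_F(G)$, the matrix $\A$ and the readings $f(\vx)$ determine any $\vx$ with $\A\vx=\vzero$?
\end{problem}

There is reason to expect a saving. For any countable family of matrices of nullity at most $m$, almost every system of $m$ linear sensors works. Moreover, the nullity is usually far below $Z(G)$. For almost all graphs, the real symmetric matrices have nullity at most $0.86n$ \cite{HHMS}, while $Z(G)=n-O(\log n)$ \cite{KKS}. Nevertheless, not a single sensor can be saved.

\begin{theorem}[Zero forcing counts continuous sensors]\label{exact}
The least $m$ for which some continuous $f:F^n\to F^m$ is injective on $\ker\A$ for every $\A\in\mathcal{S}_F(G)$ is $Z(G)$. The same holds if only symmetric matrices are considered.
\end{theorem}

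One may still hope that well-mixed sensors avoid the exponential error. Fix $\varepsilon>0$ and a class $\mathcal{A}\subseteq\mathcal{S}_F(G)$. As in \cite{KL}, the sensors see a perturbation $\vx'$ of $\vx$. A {\it recovery rule} is any function that produces an estimate $\hat\vx$ from $\A$ and $f(\vx')$. Its error at the vertex $v$ is
\[
\err_v=\sup\{\,|\hat\vx_v-\vx_v| : \A\in\mathcal{A},\ \A\vx=\vzero,\ \|\vx-\vx'\|_\infty\le\varepsilon\,\}.
\]

\begin{problem}[Arbitrary sensors with error]\label{prob2}
Find $E(\mathcal{A},m)$, the infimum of $\max_v\err_v$ over all systems of $m$ sensors and all recovery rules. Which systems attain it?
\end{problem}

The entries of $\A$ have to be restricted for this to be finite. Kenter and Lin use $\kappa'(\A)$, the largest ratio between the moduli of two nonzero entries of one row. Their proofs only ever divide by an off-diagonal entry, so their bounds hold for the following smaller quantity.

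\begin{mydef}[One-sided spread]
For $\A\in\mathcal{S}_F(G)$, let
\[
\kappa^\circ(\A)=\max\left\{\left|\frac{\A_{ij}}{\A_{ik}}\right| : i\in V,\ j\in N[i],\ k\in N(i)\right\},
\]
and let $\mathcal{S}^\kappa_F(G)$ be the class of all $\A\in\mathcal{S}_F(G)$ with $\kappa^\circ(\A)\le\kappa$.
\end{mydef}

\begin{mydef}[Error polynomial vector \cite{KL}]
A {\it forcing chain} $S'$ of a zero forcing set $S$ is a set of forces which, made in a suitable order, color all of $G$ from $S$. Put $\vq^{S'}_k(t)=1$ for $k\in S$, and
\[
\vq^{S'}_k(t)=t\sum_{j\in N[i]\setminus\{k\}}\vq^{S'}_j(t)\qquad\text{if $i\to k$ is a force of $S'$.}
\]
We write $\ve^S_v(\kappa)=\min_{S'}\vq^{S'}_v(\kappa)$. For large $\kappa$, the vector $\ve^S(\kappa)$ is the value at $\kappa$ of the error polynomial vector $\vq^S(t)$ of \cite{KL}.
\end{mydef}

\begin{theorem}[Vertex sensors are optimal]\label{main}
Let $\kappa\ge2$ and $\mathcal{A}=\mathcal{S}^\kappa_F(G)$.
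\begin{enumerate}
\item For \textbf{any} system of $m$ sensors and any recovery rule with $\max_v\err_v<\infty$, there is a zero forcing set $S$ of size $m$ such that $\err_v\ge\ve^S_v(\kappa)\,\varepsilon$ for all $v$.
\item The vertex sensors on any zero forcing set $S$ have a recovery rule with $\err_v\le\ve^S_v(\kappa)\,\varepsilon$ for all $v$.
\end{enumerate}
Consequently, for $m\ge Z(G)$ and $\tau=pt(G,m)$,
\[
\kappa^\tau\varepsilon\ \le\ E(\mathcal{A},m)=\varepsilon\,\min_{S}\,\max_v\,\ve^S_v(\kappa)\ \le\ (\kappa\Delta)^\tau\varepsilon,
\]
where $S$ ranges over the zero forcing sets of size $m$.
\end{theorem}

Part 2 is the bound of \cite{KL} applied to a well-chosen chain; the new content is Part 1. It says that the error polynomials, which were defined by tracking one algorithm on one kind of sensor, measure the difficulty of the problem itself. The sensors may be designed with knowledge of $G$, $\kappa$ and $\varepsilon$, and the recovery rule is unrestricted. Even so, backsolving from some $m$ vertices is at least as accurate at every vertex.

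The choice of class matters. For symmetric matrices we determine the exponent of $\kappa$, which is again $pt(G,m)$, but not the exact error (Section \ref{sec:sym}). With $\kappa'$ in place of $\kappa^\circ$, vertex sensors are optimal once the zero pattern of the diagonal is prescribed (Section \ref{sec:diag}). If it is not prescribed, the answer changes: on a graph with $Z(G)=3$, two linear sensors suffice (Section \ref{sec:sun}). Section \ref{sec:var} treats random error.

Our lower bounds use the Borsuk--Ulam theorem, a classical tool for such bounds in approximation theory \cite{DHM,pinkus}. Applied inside one null space, it shows only that $m$ is at least the nullity. We apply it to a sphere that passes through the null spaces of many matrices, assembled from the worst cases of all the $m$-sets of vertices. The closest work on networks that we know concerns strong structural controllability. There, the inputs either act on single vertices \cite{TD} or act on several vertices through coefficients known only by their pattern \cite{JWTC}. Here the designer chooses the coefficients and may leave linear maps altogether.

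\section{Zero Forcing Viewed Topologically}

A {\it fort} \cite{FH} is a nonempty set $Y\subseteq V$ such that no vertex outside $Y$ has exactly one neighbor in $Y$. A union of forts is a fort. If $S$ is not a zero forcing set, the vertices that it never colors form a fort $Y_S$ disjoint from $S$. The next lemma is essentially the construction of \cite[Section 2]{KL}; see also \cite[Proposition 2.4]{HL}.

\begin{lemma}\label{fort}
Let $F$ be any field other than $\mathbb{F}_2$. The support of a nonzero null vector of a matrix in $\mathcal{S}_F(G)$ is a fort. Conversely, every vector whose support is a fort is a null vector of a symmetric matrix in $\mathcal{S}_F(G)$.
\end{lemma}

\begin{proof}
The first claim holds because no row of $\A\vx=\vzero$ has exactly one nonzero term. Now let the support of $\vx$ be a fort $Y$. If $i\notin Y$ has neighbors in $Y$, it has at least two. Since $|F|\ge3$, there are nonzero scalars $c_j$, for $j\in N(i)\cap Y$, with sum zero. Put $\A_{ij}=\A_{ji}=c_j/\vx_j$. Give all remaining edges the weight $1$. Finally, put $\A_{ii}=0$ for $i\notin Y$, and for $i\in Y$ choose $\A_{ii}$ so that $(\A\vx)_i=0$.
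\end{proof}

\subsection{Gluing the worst cases together}

Think of $\vy^S$ below as a vector that the vertex sensors on $S$ can barely see. The lemma blends these vectors into one that a given system $f$ cannot tell from its negative. The case $p=2$ is needed only in Section \ref{sec:var}.

\begin{lemma}\label{glue}
Let $p\in\{2,\infty\}$ and $\delta\ge0$. For each $m$-subset $S$ of $V$, let $\vy^S\in\mathbb{R}^n$ be a nonnegative vector whose restriction to $S$ has $p$-norm at most $\delta$. Then for every continuous $f:F^n\to F^m$, there are vectors $\vx,\vx'\in F^n$ and weights $w_S\ge0$ with $\|(w_S)_S\|_p=1$ such that
\[
f(\vx')=f(-\vx'),\qquad \|\vx-\vx'\|_p\le\delta,\qquad |\vx_v|=\big\|(w_S\,\vy^S_v)_S\big\|_p\quad\text{for all }v.
\]
\end{lemma}

\begin{proof}
If $m=n$, take $\vx=\vy^V$ and $\vx'=\vzero$. Suppose that $m<n$. Let $U$ be the space of vectors $(h(1),\ldots,h(n))$, where $h$ is a polynomial over $F$ of degree at most $m$. Then $\dim_FU=m+1$, and a nonzero vector of $U$ has at most $m$ zero entries. So the $(m+1)$-st smallest modulus of an entry is a positive continuous function on the unit sphere of $U$. By compactness, there is a sphere $\Sigma\subset U$ centered at $\vzero$ such that the set
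\[
T(\vz)=\{v:|\vz_v|\le1\}
\]
has at most $m$ elements for every $\vz\in\Sigma$.

For $\vz\in\Sigma$, let $u_S(\vz)=\min_{v\notin S}\max\{|\vz_v|-1,0\}$. This is positive exactly when $S\supseteq T(\vz)$, and hence for at least one $S$. Define
\[
w_S(\vz)=\frac{u_S(\vz)}{\|(u_Q(\vz))_Q\|_p},\qquad
\vy_v(\vz)=\big\|(w_S(\vz)\,\vy^S_v)_S\big\|_p,\qquad
\phi_v(\vz)=\frac{\vz_v}{\max\{1,|\vz_v|\}}\,\vy_v(\vz),
\]
where $Q$ also runs over the $m$-subsets. The map $\phi:\Sigma\to F^n$ is continuous and odd. The real dimension of $\Sigma$ is $m$ if $F=\mathbb{R}$ and $2m+1$ if $F=\mathbb{C}$, which is at least that of $F^m$. By the Borsuk--Ulam theorem, the continuous map $f\circ\phi$ takes the same value at some antipodal pair $\pm\vz$. Put $\vx'=\phi(\vz)$, so that $f(\vx')=f(-\vx')$.

Put $w_S=w_S(\vz)$, $T=T(\vz)$ and $\vx_v=\vy_v(\vz)\,\vz_v/|\vz_v|$, reading $0/0$ as $1$. Then $\vx_v=\vx'_v$ for $v\notin T$, and $|\vx_v-\vx'_v|\le\vy_v(\vz)$ for $v\in T$. Exchanging the norm over $v$ with the norm over $S$ gives
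\[
\|\vx-\vx'\|_p\le\|\vy_T(\vz)\|_p=\Big\|\big(w_S\,\|\vy^S_T\|_p\big)_S\Big\|_p\le\delta,
\]
where the last step uses that $T\subseteq S$ whenever $w_S>0$.
\end{proof}

\subsection{Proof of Theorem \ref{exact}}

\begin{proof}
A null vector that vanishes on a zero forcing set is zero, so $Z(G)$ vertex sensors suffice. Let $m<Z(G)$. Apply Lemma \ref{glue} with $p=\infty$, $\delta=0$, and $\vy^S$ the indicator vector $\vone_{Y_S}$. We get a vector $\vx=\vx'$ with $f(\vx)=f(-\vx)$, whose support is the union of the forts $Y_S$ with $w_S>0$. This union is a fort. So $\vx\ne-\vx$, and by Lemma \ref{fort} both lie in the null space of one symmetric matrix in $\mathcal{S}_F(G)$.
\end{proof}

\subsection{Sensors over finite fields}

Over $\mathbb{F}_q$ there is no continuity to appeal to, but a counting argument works when the right side of the equation is arbitrary. Call a function $f:\mathbb{F}_q^n\to\mathbb{F}_q^m$ {\it sufficient} if, for every $\A\in\mathcal{S}_{\mathbb{F}_q}(G)$ and every $\mathbf{b}$, it is injective on the solutions of $\A\vx=\mathbf{b}$. For linear $f$ it is enough to check $\mathbf{b}=\vzero$.

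\begin{prop}\label{finite}
Let $q\ge3$. Every sufficient $f$ has $m\ge(1-\log_qn)Z(G)$; in particular, $m\ge Z(G)$ if $q>n^{Z(G)}$. On the other hand, for fixed $q$, almost all graphs have a sufficient $f$ with $m=Z(G)-\Omega(\log^2n)$.
\end{prop}

\begin{proof}
By Lemma \ref{fort}, $f$ is sufficient if and only if no two vectors with the same image differ exactly on a fort.

For the lower bound we may assume that $q\ge n$. Choose a fiber $X$ of $f$ with $|X|\ge q^{n-m}$. For $B\subseteq V$, let $g(B)$ be the probability that two independent uniform elements of $X$ agree on $B$. By the Cauchy--Schwarz inequality, $g(B\cup\{v\})\ge g(B)/q$ for every $v$. If $V\setminus B$ is a fort, then two elements of $X$ that agree on $B$ also agree somewhere else. In that case $g(B\cup\{v\})\ge g(B)/n$ for some $v\notin B$.

Grow $B$ from $\emptyset$ to $V$, one vertex at a time. If $B$ can force a vertex, add that vertex. Otherwise $V\setminus B$ is a fort, and we add a vertex $v$ as above. The $s$ vertices added in the second way form a zero forcing set, so $s\ge Z(G)$. Also
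\[
q^{m-n}\ge1/|X|=g(V)\ge n^{-s}q^{s-n}.
\]
Hence $q^m\ge(q/n)^{Z(G)}$.

For the construction, let $r=\lfloor\frac14\log_2n\rfloor$. In a uniformly random graph, a given set of size $1\le s\le2r$ is a fort with probability $(1-s2^{-s})^{n-s}\le e^{-(n-2r)/\sqrt n}$. There are $e^{O(\log^2n)}$ such sets, so almost all graphs have no fort of size at most $2r$. Let $h=\lfloor\log_q(n/r)\rfloor$, and choose $r$ disjoint blocks of $(q^h-1)/(q-1)$ vertices. The Hamming code of this length has codimension $h$ and covering radius $1$. Let $f$ report the information symbols of the nearest codeword on each block, and all entries outside the blocks. Vectors with the same image differ in at most $2r$ places, so $f$ is sufficient. It has $m=n-rh=n-\Omega(\log^2n)$, while almost all graphs have $Z(G)=n-O(\log n)$ \cite[Theorem 1.3]{KKS}.
\end{proof}

\section{Proof of the Main Result}

We first describe the null vectors of the matrices in $\mathcal{S}^\kappa_F(G)$. Let $\mathcal{P}_\kappa$ be the set of nonnegative vectors $\vy$ such that
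\begin{equation}\label{cone}
\vy_k\le\kappa\sum_{j\in N[i]\setminus\{k\}}\vy_j\qquad\text{for all $i\in V$ and $k\in N(i)$.}
\end{equation}
This set is closed under nonnegative scaling and under entrywise maxima, and it contains the indicator vector of every fort. We write $|\vx|$ for the vector of moduli of $\vx$.

\begin{lemma}\label{row}
Let $\kappa\ge2$, and let $a_1,\ldots,a_d\ge0$ be such that each is at most $\kappa$ times the sum of the others. Then there are real numbers $b_j$ with $1\le|b_j|\le\kappa$ and $\sum_jb_ja_j=0$.
\end{lemma}

\begin{proof}
We may assume that some $a_j$ is positive. Split the terms into two parts with sums $\sigma\ge\rho$ so that $\sigma-\rho$ is least. If the heavier part has only one positive term, then $\sigma\le\kappa\rho$ by hypothesis. Otherwise it has a term $a$ with $0<a\le\sigma/2$. Moving $a$ to the other part is no improvement, so $\sigma-\rho\le a$, and hence $\sigma\le2\rho$. In both cases, take $b_j=1$ on the heavier part and $b_j=-\sigma/\rho$ on the lighter part.
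\end{proof}

\begin{lemma}\label{null}
For $\kappa\ge2$, a vector $\vx\in F^n$ is a null vector of some $\A\in\mathcal{S}^\kappa_F(G)$ if and only if $|\vx|\in\mathcal{P}_\kappa$.
\end{lemma}

\begin{proof}
Solving row $i$ of $\A\vx=\vzero$ for $\vx_k$ gives \eqref{cone} for $|\vx|$. Conversely, multiplying columns by scalars of modulus $1$ preserves $\mathcal{S}^\kappa_F(G)$, so we may assume that $\vx=\vy\in\mathcal{P}_\kappa$. We build each row $i$ separately. If $\vy_i\le\kappa\sum_{j\in N(i)}\vy_j$, apply Lemma \ref{row} to $(\vy_j)_{j\in N[i]}$. Otherwise, put $\A_{ij}=1$ for $j\in N(i)$ and $\A_{ii}=-\sum_{j\in N(i)}\vy_j/\vy_i$, which has modulus less than $1$.
\end{proof}

Next we show that $\ve^S(\kappa)$ is itself such a null vector. The greedy procedure below is a numerical version of the one in \cite{KL}, and an instance of Knuth's generalization of Dijkstra's algorithm \cite{knuth}.

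\begin{lemma}\label{greedy}
Let $S$ be a zero forcing set and $\kappa\ge1$. Then $\ve^S(\kappa)$ is the entrywise largest vector of $\mathcal{P}_\kappa$ that is at most $1$ on $S$. Moreover, $\ve^S(\kappa)=\vq^{S'}(\kappa)$ for a single forcing chain $S'$.
\end{lemma}

\begin{proof}
Put $\vy_v=1$ for $v\in S$. Call $\kappa\sum_{j\in N[i]\setminus\{k\}}\vy_j$ the cost of an available force $i\to k$. Repeatedly make one available force of least cost, and let $\vy_k$ be that cost. This produces a chain $S'$ with $\vy=\vq^{S'}(\kappa)$.

The values are assigned in nondecreasing order. Indeed, the first cost is at least $1$. Consider a force that is available just after $k$ is colored. If it was available before, it costs at least $\vy_k$ by the greedy choice. If not, its cost includes the term $\kappa\vy_k$.

Now we check \eqref{cone} for $k\in N(i)$. If $k\in S$, then $\vy_k\le\vy_i$. If some $j\in N[i]$ is colored after $k$, then $\vy_k\le\vy_j$. In the remaining case, $i\to k$ was available when $k$ was colored, and \eqref{cone} follows from the greedy choice. Hence $\vy\in\mathcal{P}_\kappa$.

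Finally, let $\vy'\in\mathcal{P}_\kappa$ be at most $1$ on $S$. For any chain $S''$, induction along $S''$ using \eqref{cone} gives $\vy'\le\vq^{S''}(\kappa)$. Taking $S''=S'$ shows that $\vy$ is the largest such vector. Taking $\vy'=\vy$ shows that $\vy=\ve^S(\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For Part 1, choose $R>\max_v\err_v$. For each $m$-set $S$, let
\[
\vy^S=\begin{cases}\varepsilon\,\ve^S(\kappa)&\text{if $S$ is a zero forcing set,}\\ R\,\vone_{Y_S}&\text{otherwise.}\end{cases}
\]
Each $\vy^S$ lies in $\mathcal{P}_\kappa$ and is at most $\varepsilon$ on $S$. Apply Lemma \ref{glue} with $p=\infty$ and $\delta=\varepsilon$. The vector $|\vx|$ is the entrywise maximum of the vectors $w_S\vy^S$, so it lies in $\mathcal{P}_\kappa$. By Lemma \ref{null}, $\A\vx=\vzero$ for some $\A\in\mathcal{S}^\kappa_F(G)$.

For this matrix, the solution $\vx$ perturbed to $\vx'$ and the solution $-\vx$ perturbed to $-\vx'$ give the same readings, and so the same estimate $\hat\vx$. Choose $S$ with $w_S=1$. For every $v$,
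\begin{equation}\label{twopoint}
\err_v\ge\max\{|\hat\vx_v-\vx_v|,\,|\hat\vx_v+\vx_v|\}\ge|\vx_v|\ge\vy^S_v .
\end{equation}
By the choice of $R$, this $S$ is a zero forcing set, and Part 1 follows.

For Part 2, take the chain $S'$ of Lemma \ref{greedy} and backsolve as in \cite{KL}. That is, put $\hat\vx_S=\vx'_S$, and for each force $i\to k$ choose $\hat\vx_k$ so that $(\A\hat\vx)_i=0$. Then
\[
|\hat\vx_k-\vx_k|\le\kappa\sum_{j\in N[i]\setminus\{k\}}|\hat\vx_j-\vx_j|,
\]
and induction gives $|\hat\vx-\vx|\le\varepsilon\,\vq^{S'}(\kappa)=\varepsilon\,\ve^S(\kappa)$.

The two parts give the formula for $E(\mathcal{A},m)$. For the outer bounds, let $t_S(v)$ be the round in which $S$ colors $v$, with $t_S(v)=0$ on $S$ and $t_S(v)=\infty$ if $v$ is never colored. For all $k\in N(i)$,
\begin{equation}\label{time}
t_S(k)\le1+\max_{j\in N[i]\setminus\{k\}}t_S(j).
\end{equation}
By induction, every chain has $\vq^{S'}_v(\kappa)\ge\kappa^{t_S(v)}$. A chain that follows the rounds has $\vq^{S'}_v(\kappa)\le(\kappa\Delta)^{t_S(v)}$, since each sum has at most $\Delta$ terms.
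\end{proof}

\section{Notes on Theorem \ref{main}}

\subsection{Symmetry does not change the exponent}\label{sec:sym}

Lemma \ref{null} chooses the rows of $\A$ independently. For symmetric matrices we pay a factor $\Delta$ in the spread to make the rows agree.

\begin{theorem}\label{sym}
Let $\mathcal{A}_\kappa$ be the class of symmetric matrices in $\mathcal{S}^\kappa_F(G)$. If $\kappa\ge2\Delta$, $m\ge Z(G)$ and $\tau=pt(G,m)$, then
\[
(\kappa/\Delta)^\tau\varepsilon\le E(\mathcal{A}_\kappa,m)\le(\kappa\Delta)^\tau\varepsilon .
\]
In particular, $pt(G,m)=\lim_{\kappa\to\infty}\log_\kappa\big(E(\mathcal{A}_\kappa,m)/\varepsilon\big)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{main}. Let $\lambda=\kappa/\Delta\ge2$. For every $m$-set $S$, put $\vy^S_v=\varepsilon\lambda^{\min\{t_S(v),\tau\}}$. This vector is positive, equals $\varepsilon$ on $S$, and has largest entry $\varepsilon\lambda^\tau$. By \eqref{time}, it satisfies
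\begin{equation}\label{maxcone}
\vy_k\le\lambda\max_{j\in N[i]\setminus\{k\}}\vy_j\qquad\text{for all $i\in V$ and $k\in N(i)$.}
\end{equation}
Given a system $f$, apply Lemma \ref{glue} with $p=\infty$ and $\delta=\varepsilon$. Then $\vy=|\vx|$ is positive, satisfies \eqref{maxcone}, and has largest entry $\varepsilon\lambda^\tau$. By the argument for \eqref{twopoint}, it suffices to find $\A\in\mathcal{A}_\kappa$ with $\A\vx=\vzero$.

Relabel the vertices so that $\vy_1\le\cdots\le\vy_n$, and let $U_i=\{j\in N[i]:j\ge i\}$. If $U_i=\{i\}$, put $b_{ii}=0$. Otherwise, let $k=\max U_i$. The maximum in \eqref{maxcone} is attained in $U_i\setminus\{k\}$, and $\vy_j\le\vy_k$ for all $j\in U_i$. So Lemma \ref{row} gives numbers $b_{ij}$ with $1\le|b_{ij}|\le\lambda$ and $\sum_{j\in U_i}b_{ij}\vy_j=0$. Define $\B\in\mathcal{S}_{\mathbb{R}}(G)$ by
\[
\B_{ij}=\B_{ji}=b_{ij}\quad(j\in U_i\setminus\{i\}),\qquad
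\B_{ii}=b_{ii}-\sum_{j\in N(i),\ j<i}b_{ji}\,\frac{\vy_j}{\vy_i}.
\]
Then $\B\vy=\vzero$. The expression for $\B_{ii}$ has at most $\Delta$ nonzero terms, because $b_{ii}\ne0$ only if $i$ has a later neighbor. Each term has modulus at most $\lambda$, so $\kappa^\circ(\B)\le\lambda\Delta=\kappa$. Write $\vx=\Theta\vy$, where $\Theta$ is diagonal with entries of modulus $1$, and take $\A=\Theta^{-1}\B\Theta^{-1}$.
\end{proof}

\subsection{The spread $\kappa'$ with a known diagonal pattern}\label{sec:diag}

For $L\subseteq V$, let $\mathcal{A}_L$ be the class of $\A\in\mathcal{S}_F(G)$ with $\kappa'(\A)\le\kappa$ whose diagonal is nonzero exactly on $L$. For example, $L=\emptyset$ gives the weighted adjacency matrices with zero diagonal.

\begin{prop}\label{diag}
Let $\kappa\ge2$. If a system of $m$ sensors and a recovery rule have finite error on $\mathcal{A}_L$, then some $m$ vertex sensors have a recovery rule whose error on $\mathcal{A}_L$ is no larger at any vertex.
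\end{prop}

\begin{proof}
Let $R_i$ be the support of row $i$, which is $N[i]$ for $i\in L$ and $N(i)$ otherwise. Let $\mathcal{P}$ consist of the nonnegative vectors with $\vy_k\le\kappa\sum_{j\in R_i\setminus\{k\}}\vy_j$ for all $i$ and all $k\in R_i$. This set is closed under nonnegative scaling and entrywise maxima. By the triangle inequality and Lemma \ref{row}, applied to each row, the null vectors of matrices in $\mathcal{A}_L$ are exactly the $\vx$ with $|\vx|\in\mathcal{P}$.

For an $m$-set $S$, consider the vectors of $\mathcal{P}$ that are at most $\varepsilon$ on $S$. If they form a bounded set, it is compact and closed under maxima, so it has a largest element $\vy^S$. If not, let $\vy^S$ be one of them with an entry above $\max_v\err_v$. As in \eqref{twopoint}, some $S$ has $\err_v\ge\vy^S_v$ for all $v$, and this $S$ must be of the first kind.

By scaling, $|\vx_v|\le(\vy^S_v/\varepsilon)\|\vx_S\|_\infty$ for all $\A\in\mathcal{A}_L$ and $\vx\in\ker\A$. So for each $\A$, the map $\vx_S\mapsto\vx_v$ is a well-defined linear functional of norm at most $\vy^S_v/\varepsilon$ on a subspace of $F^S$. Extend it to $F^S$ with the same norm by the Hahn--Banach theorem. Applied to $\vx'_S$, the extension estimates $\vx_v$ to within $\vy^S_v$.
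\end{proof}

\subsection{The sensors must be continuous and fixed in advance}

Neither assumption can be dropped. A single discontinuous sensor can encode all of $\vx'$. Also, Krieg, Novak and Ullrich \cite{KNU} showed that $\lceil\log_2n\rceil+1$ continuous measurements recover any vector of $\mathbb{R}^n$ to a prescribed precision, if each is chosen after seeing the earlier readings.

On the other hand, the error may be moved from the vector to the readings. Suppose that $f$ is $1$-Lipschitz in the $\infty$-norm, as averages and medians are, and that we observe $f(\vx)$ to within $\varepsilon$. In the proof of \eqref{twopoint}, $f(\vx')$ is a possible observation for both $\vx$ and $-\vx$. So Theorem \ref{main} holds in this model as well.

\section{Beyond the Worst Case: Variance}\label{sec:var}

Kenter and Lin also consider random error. Let $F=\mathbb{R}$, and let the entries of $\vx'-\vx$ be independent, with mean $0$ and variance $\varepsilon$. Here backsolving along one chain is not optimal. On $P_3$ with sensors at both ends, either chain has worst-case variance $\kappa^2\varepsilon$ at the middle vertex, and averaging the two chains halves it. However, vertex sensors remain optimal in the following sense.

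A {\it linear scheme} consists of an $m\times n$ matrix $\mC$ and, for each $\A\in\mathcal{S}^\kappa_{\mathbb{R}}(G)$, an $n\times m$ matrix $\B_\A$ such that $\hat\vx=\B_\A\mC\vx'$ is unbiased on $\ker\A$. Its {\it risk} is the supremum of ${\rm Var}(\mathbf{u}^\top\hat\vx)$ over all $\A$ and all unit vectors $\mathbf{u}$. This equals $\varepsilon\sup_\A\|\B_\A\mC\|^2$, in the spectral norm. For a zero forcing set $S$, let
\[
W^S(\kappa)=\max\{\|\vy\|_2^2:\vy\in\mathcal{P}_\kappa,\ \|\vy_S\|_2\le1\}.
\]
The set on the right is compact by Lemma \ref{greedy}.

\begin{theorem}\label{var}
Let $\kappa\ge2$ and $m\ge Z(G)$, and let $W$ be the least value of $W^S(\kappa)$ over zero forcing sets of size $m$. The least risk of a linear scheme with $m$ sensors is $W\varepsilon$. It is attained by vertex sensors and least squares.
\end{theorem}

\begin{proof}
Let $S$ attain $W$. By Lemma \ref{null}, $\|\vx\|_2^2\le W\|\vx_S\|_2^2$ on every $\ker\A$. So the restriction map $\ker\A\to\mathbb{R}^S$ is injective, and its pseudoinverse has norm at most $\sqrt W$. This scheme has risk at most $W\varepsilon$.

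For the lower bound, let $\vy^S$ attain $W^S(\kappa)$ if the $m$-set $S$ is a zero forcing set, and let $\vy^S=\sqrt W\,\vone_{Y_S}$ otherwise. Apply Lemma \ref{glue} to $\mC$ with $p=2$ and $\delta=1$, and call the resulting vectors $\vx$ and $\vx''$. Then $\mC\vx''=\vzero$, $\|\vx-\vx''\|_2\le1$, and
\[
\|\vx\|_2^2=\sum_Sw_S^2\,\|\vy^S\|_2^2\ge W.
\]
Every $w_S\vy^S$ satisfies \eqref{cone}. Taking the $2$-norm over $S$ and using the triangle inequality shows that $|\vx|$ does too. So $\A\vx=\vzero$ for some $\A\in\mathcal{S}^\kappa_{\mathbb{R}}(G)$. Since the scheme is unbiased, $\vx=\B_\A\mC\vx=\B_\A\mC(\vx-\vx'')$. Hence $\|\B_\A\mC\|^2\ge W$.
\end{proof}

\section{Examples and Constructions}

\subsection{The best sensors for a path}

The only zero forcing sets of size one in $P_n$ are its ends, and each has a unique chain. So for $\kappa\ge2$, the least error of any one continuous sensor on $\mathcal{S}^\kappa_F(P_n)$ is exactly $q_n(\kappa)\varepsilon$. Here $q_1=1$, $q_2=t$ and $q_k=t(q_{k-1}+q_{k-2})$ are the Fibonacci-type polynomials computed in \cite{KL}. More generally, a set of size $m$ colors at most $m$ new vertices per round. So on any graph of order $n$, any $m$ sensors have error at least $\kappa^{\lceil n/m\rceil-1}\varepsilon$ on $\mathcal{S}^\kappa_F(G)$.

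\subsection{A graph where mixed sensors beat zero forcing under $\kappa'$}\label{sec:sun}

A bound on $\kappa'$ leaves a gap: a diagonal entry is either zero or comparable to the rest of its row. A sensor with coefficients on different scales can exploit this gap. Let $H$ be the pentasun, the cycle $c_1c_2c_3c_4c_5$ with a leaf $p_i$ attached to each $c_i$. We use the same letters for the entries of $\vx$. Arguing separately for each zero pattern of the diagonal is the idea behind the enhanced zero forcing number \cite{param}. The point here is that one pair of sensors serves all the patterns.

\begin{prop}\label{sun}
Let $\kappa\ge2$, $\eta=1/(4\kappa^2)$, and $\mathcal{A}=\{\A\in\mathcal{S}_F(H):\kappa'(\A)\le\kappa\}$. The two linear sensors
\[
f(\vx)=(\,p_1,\ c_2+\eta c_3+\eta^2c_4\,)
\]
determine every null vector of every $\A\in\mathcal{A}$, and they have a recovery rule with finite error on $\mathcal{A}$. No two vertex sensors determine every such null vector.
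\end{prop}

\begin{proof}
Let $\A\in\mathcal{A}$, $\A\vx=\vzero$ and $f(\vx)=\vzero$. If $c_i\ne0$, then the row of $p_i$ has a nonzero diagonal entry, and so $|p_i|\le\kappa|c_i|$. Suppose further that $\vx$ vanishes at one of the two neighbors of $c_i$ on the cycle. Then the row of $c_i$ shows that the other neighbor $c_j$ satisfies
\begin{equation}\label{sunstep}
|c_j|\le\kappa(|c_i|+|p_i|)\le\frac{|c_i|}{2\eta}.
\end{equation}

Since $p_1=0$, the row of $p_1$ gives $c_1=0$. The row of $c_1$ then shows that $c_2$ and $c_5$ vanish together, and that $|c_5|\le\kappa|c_2|$. If $c_2\ne0$, then \eqref{sunstep} at $c_2$ and at $c_5$ gives
\[
|\eta c_3+\eta^2c_4|\le\Big(\frac12+\frac{\kappa\eta}{2}\Big)|c_2|<|c_2|,
\]
contradicting $f(\vx)=\vzero$. So $c_2=c_5=0$ and $c_3+\eta c_4=0$. If $c_3\ne0$, then \eqref{sunstep} at $c_3$ gives $|\eta c_4|\le|c_3|/2$, again a contradiction. Hence every $c_i$ is zero, and the rows of the $c_i$ give $\vx=\vzero$.

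Scaling rows changes neither $\kappa'$ nor the null space. The matrices of $\mathcal{A}$ whose rows all have largest modulus $1$ form a compact set, so their unit null vectors form a compact set. Therefore one constant $K$ satisfies $\|\vx\|_\infty\le K\|f(\vx)\|_\infty$ for all null vectors. Let the rule return a vector $\hat\vx\in\ker\A$ that minimizes $\|f(\hat\vx)-f(\vx')\|_\infty$. Since $\|f(\vx)-f(\vx')\|_\infty\le2\varepsilon$, its error is at most $4K\varepsilon$.

Finally, the forces from a zero forcing set $S$ cover $H$ by $|S|$ paths, and a path contains at most two of the five leaves. So any two vertices miss some fort $Y$. Let $L$ be the set of vertices with a neighbor in $Y$. Each row support $R_i$ of $\mathcal{A}_L$ meets $Y$ in no vertex or in at least two. By Lemma \ref{row}, $\vone_Y$ is a null vector of a matrix in $\mathcal{A}_L\subseteq\mathcal{A}$, and the two vertex sensors cannot tell it from $\vzero$.
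\end{proof}

Since $Z(H)\ge3$, Theorem \ref{exact} shows that no two continuous sensors work for all $\kappa$ at once. Theorem \ref{main} shows that none have finite error even for $\kappa=2$ once small diagonal entries are allowed.

\section{Discussion}

Throttling \cite{BY} minimizes $m+pt(G,m)$, and Kenter and Lin asked for objectives of this kind that are grounded in the error. By Theorems \ref{main} and \ref{sym}, this sum is the limit, as $\kappa\to\infty$, of the number of sensors plus $\log_\kappa$ of the optimal error factor. More generally, on $\mathcal{S}^\kappa_F(G)$ with $\kappa\ge2$, consider any objective that depends on the number of sensors and increases with the errors at the vertices. To minimize it among systems with finite error, it is enough to search over zero forcing sets.

For symmetric matrices we have found only the exponent. Are vertex sensors exactly optimal there too, or can mixed sensors improve the constant?

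Proposition \ref{sun} suggests a new parameter: the least number of continuous sensors with finite error when $\kappa'$ is bounded by a large constant. It is at most $Z(G)$, and it is at least the number needed for the worst single diagonal pattern $L$. Is the lower bound always attained?

Lastly, Proposition \ref{finite} leaves a wide range of field sizes open. How large must $q$ be before no sufficient function over $\mathbb{F}_q$ has fewer than $Z(G)$ outputs?

\end{document}
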